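# The Worst-Case Cost of Deficit Control in VCG-Based Permit Allocation and Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permit allocation and sharing system of Li, Nie, and Liu (2022) removes the expected deficit of Vickrey–Clarke–Groves (VCG) pricing by capping the number of shared rides. We bound the welfare this can cost and determine how far other adjustments of the VCG objective can improve on it. Let $V$ be the maximum expected welfare, and suppose no vehicle trip is worth more than 1. If at most $K$ vehicles are ever needed, the best cap keeps at least $V^2/(4K)-4$, and it may keep only $V^2/K-1$. Our main result covers every policy that subtracts a request-independent, possibly random, penalty from welfare and charges pivot payments. If the average vehicle in an efficient allocation is worth at least $\gamma$, the share of $V$ that these policies can guarantee without an expected deficit is exactly an explicit function $r(\gamma)$, with $r(\gamma)\sim\frac e2\gamma\ln\frac1\gamma$ as $\gamma\to0$. The worst case arises in thin markets where a flat fare is nearly efficient. Finally, for Poisson demand of mean $n$, i.i.d. requests with valuations at most 1, unlimited capacity, and any fixed number of slots above one, the worst-case loss of the best cap is $\Theta(\sqrt n)$.

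**Keywords:** ridesharing • VCG mechanism • budget balance • matching control • lower bounds

## 1. Introduction

An authority that auctions access to a bottleneck can move more people if the winners share their cars. Sharing, however, creates a budget problem. VCG pricing leaves each commuter her marginal contribution to welfare, and both occupants of a car may be able to claim the full value of the same ride.

Li, Nie, and Liu (2022) face this problem in their auction-based permit allocation and sharing system (A-PASS). Their remedy is a *matching control*: a cap on shared rides, chosen from the demand distribution before requests arrive. They postulate that profit is roughly concave in the cap, and they argue, with support from simulations, that deficits may be removed at a small cost in efficiency. They give no bound on that cost.

We ask how large the cost can be. We also ask how much is gained by refining the control, for example through slot-specific caps, fees, subsidies, or lotteries. Each refinement keeps truthful reporting a dominant strategy. There are three findings.

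- **The matching control obeys a square-root law.** If vehicle values are at most 1 and at most $K$ vehicles are ever needed, the best cap keeps at least $V^2/(4K)-4$. The guarantee rises to $V^2/K-2$ when solo trips have no positive value, and an example of that kind keeps only $V^2/K-1$. Profit can also rise and fall with the cap in any prescribed pattern.
- **All these refinements face one exact limit.** When vehicle values are at most 1 and efficient vehicles average at least $\gamma$, the best guaranteed share is $r(\gamma)$, defined in (3). The lower bound on the loss holds with a fixed number of independent, identically distributed (i.i.d.) commuters and many slots. A lottery over two permit reserve prices comes arbitrarily close to the limit in every market, congested or not.
- **Thick markets reduce the loss, but only to order $\sqrt n$.** Consider Poisson demand of mean $n$, i.i.d. requests with valuations at most 1, and a fixed number $M\ge2$ of slots. The worst-case loss of the best cap is $\Theta(\sqrt n)$ with unlimited capacity and $O(\sqrt n\log n)$ with any capacity.

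The negative results concern VCG pricing and its adjustments, not all truthful mechanisms. Each comes with a simple alternative that is efficient or nearly so, which shows that the loss is avoidable.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4–6 establish the three findings. Section 7 gives a numerical illustration, and Section 8 concludes.

## 2. Related Studies

### 2.1. Efficiency Under a Budget Constraint

Myerson and Satterthwaite (1983) show that efficient trade can require a subsidy. Liu et al. (2026) prove that the best Bayesian mechanism without an expected deficit keeps half of the gains from bilateral trade, and that one half is tight. Bei et al. (2026) and Bergemann et al. (2026) extend the guarantee to two-sided matching markets and to multidimensional markets. These results leave open what the VCG family can achieve.

Le, Hämäläinen, and Barilla (2026) and Yenmez (2026) study the smallest subsidy that supports full efficiency. Yenmez's work is the closest to ours. It uses the fact that each partner's rent is at most the gain from her trade, as we do. We instead fix the budget and measure the welfare that must be given up.

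### 2.2. Caps, Fees, and Reserve Prices

McAfee (1992) avoids deficits for a single good by dropping at most one trade, selected after seeing the bids. Tatur (2005) analyzes fixed transaction fees in large double auctions, and Zhao et al. (2014) use fixed payments and reserve prices in ridesharing. Roughgarden, Talgam-Cohen, and Yan (2012) limit supply to raise VCG revenue in one-sided markets. The comparison of quantities with prices under uncertainty goes back to Weitzman (1974).

We borrow several tools. Our policies are lotteries over the equal-weight affine maximizers of Roberts (1979). Neeman (2003) uses the ratio of mean to maximum value, together with truncated Pareto distributions, to bound auction revenue. Appendix C uses rounding in the spirit of Starr (1969) and uniform convergence over prices in the spirit of Hsu et al. (2016). We know of no earlier worst-case welfare bound for the matching control, nor an exact one for this class of policies.

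## 3. Permit Allocation and Sharing Model

### 3.1. Preliminaries

There are $M$ time slots, each with $C$ permits, and we allow $C=\infty$. Each of $I$ commuters submits a request $(\lambda_i,p_i,\mu_i,b_i,t_i)$. Her valuation of slot $m$ is

$$\lambda_i-b_i|t_i-m|,\qquad \lambda_i-p_i-b_i|t_i-m|,\qquad \mu_i-b_i|t_i-m|$$

as a solo driver, a ridesharing driver, and a rider, respectively. Rejection is worth zero.

A *vehicle* consists of a slot and either a solo driver or a ridesharing driver with one rider. Its value is the sum of its occupants' valuations. An *allocation* $A$ is a set of vehicles that uses each commuter at most once and each slot at most $C$ times. Its welfare $v(A)$ is the total value of its vehicles.

A *market* specifies $M$, $C$, and a distribution of a day's requests, with $\mathbb E I<\infty$ and vehicle values bounded above. The platform knows this distribution. A hat marks a daily quantity, and the same symbol without a hat is its expectation. Thus $\hat V=\max_Av(A)$ and $V=\mathbb E\hat V$. Our examples use the valuations displayed above, whereas our guarantees hold for arbitrary valuations of role–slot pairs.

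### 3.2. Pricing Policies

**Definition 1** (Adjusted VCG Policy). The platform draws a penalty function $c$ from allocations to $\mathbb R\cup\{+\infty\}$, with $c(\emptyset)=0$. The draw may depend on the market and on $I$, but not on the contents of the requests. The platform selects an allocation $A$ attaining

$$\hat\Phi=\max_A\,[v(A)-c(A)].$$

Let $\hat\Phi_{-i}$ be the same maximum over allocations that reject $i$. Commuter $i$ pays her valuation less the bonus $\rho_i=\hat\Phi-\hat\Phi_{-i}\ge0$, so the profit is

$$\hat W=v(A)-\sum_i\rho_i.$$

The policy *breaks even* if $W\ge0$.

By the usual VCG argument, every such policy is truthful and individually rational. The penalty only steers the selection and is not a real cost. All maxima are over integer allocations.[1]

**Definition 2** (Matching Control). The cap $E$ sets $c(A)=0$ if $A$ has at most $E$ shared vehicles, and $c(A)=+\infty$ otherwise. Its expected welfare and profit are $V_E$ and $W_E$. The welfare of the best cap is $V^{\rm cap}=\sup\{V_E:W_E\ge0\}$.

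Under a cap, deleting a commuter's vehicle shows that her bonus is at most its value. Hence $\hat W_0\ge0$ and $\hat W_E\ge-\hat V_E$. When permits are plentiful, solo trips can be removed from the analysis.

**Lemma 1.** *Suppose $C\ge I$ on every day. Let $o_i$ be the larger of zero and commuter $i$'s best solo valuation. Subtracting $o_i$ from each of her role–slot valuations lowers every $V_E$ by $V_0$ and leaves every $W_E$ unchanged.*

**Proof.** Anyone who does not share can be given $o_i$. The subtraction therefore lowers $\hat V_E$ by $\sum_io_i=\hat V_0$ and lowers each $\rho_i$ by $o_i$. □

## 4. The Matching Control

A cap can run a deficit only if one more shared ride would add little welfare. To state this precisely, choose optimal allocations $A_0,A_1,\ldots$ under the successive caps, with $A_{E+1}=A_E$ whenever $\hat V_{E+1}=\hat V_E$. Let $\hat s_E$ be the total value of the solo vehicles in $A_E$. Then $0\le\hat s_E\le\hat V_0$.

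**Lemma 2.** *In every market and for every $E$,*

$$W_E\ \ge\ 2E(V_{E+1}-V_E)-V_E+s_{E+1}-s_E.\tag{1}$$

**Proof.** We prove the daily inequality. Put $\Delta=\hat V_{E+1}-\hat V_E$. If $\Delta=0$, the claim is $\hat W_E\ge-\hat V_E$, which was noted above.

Otherwise $A_{E+1}$ has exactly $E+1$ shared vehicles, with values $g_1\ge\cdots\ge g_{E+1}$. Deleting the last one satisfies cap $E$, so

$$g_{E+1}\ge\Delta,\qquad \sum_{j\le E}g_j+\hat s_{E+1}\le\hat V_E.$$

Consider the bonuses under cap $E$. If $i$ occupies shared vehicle $j$ of $A_{E+1}$, deleting that vehicle gives $\rho_i\le g_j-\Delta$. For any other $i$, delete vehicle $E+1$ and her solo vehicle, if she has one. This bounds $\rho_i$ by $g_{E+1}-\Delta$ plus her solo value in $A_{E+1}$.

Sum these bounds over the at most $2E$ commuters who share in $A_E$. Each index $j\le E$ appears at most twice, and $g_{E+1}-\Delta\ge0$ is the smallest term. The sum is therefore at most

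$$2\sum_{j\le E}(g_j-\Delta)+\hat s_{E+1}\le2\hat V_E-2E\Delta-\hat s_{E+1}.$$

The solo drivers of $A_E$ receive at most $\hat s_E$ in total, and rejected commuters receive nothing. Subtracting all bonuses from $\hat V_E$ proves the claim. □

**Proposition 1.** *Suppose vehicle values are at most 1 and, on every day, some efficient allocation has at most $K$ vehicles. Then*

$$V^{\rm cap}\ge\frac{V^2}{4K}-4.$$

*If no solo vehicle has positive value, then $V^{\rm cap}\ge V^2/K-2$.*

**Proof.** Note that $V_K=V\le K$. Let $E^*$ be the largest break-even cap in $\{0,\ldots,K\}$, and put $X=V_{E^*}$. If $E^*=K$, both claims are immediate, so assume $E^*<K$.

Define $U_E=V_E+s_E/(2E+1)$. For $E^*<E<K$ we have $W_E<0$, and (1) gives

$$2E\,U_{E+1}\le2E\,V_{E+1}+s_{E+1}<(2E+1)U_E.$$

Because $(1+\frac1{2E})^2\le(E+\frac12)/(E-\frac12)$, multiplying these inequalities yields

$$V^2\le U_K^2\le\frac{K\,U_j^2}{j-\frac12}\qquad(E^*<j\le K).\tag{2}$$

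If no solo vehicle has positive value, take $j=E^*+1$. Then $U_j\le X+1$ and $E^*\ge X$, so

$$V^2\le K\frac{(X+1)^2}{X+\frac12}\le K(X+2).$$

In general, take $j=\max\{E^*,\lceil X\rceil\}+1$. Each increment of the cap adds at most 1 to welfare, so $V_j\le2X+2$. If $j>K$, then $V=V_j$ and $V^2\le K(2X+2)$. Otherwise $s_j\le V_0\le X$ gives $U_j\le2X+\frac52$, and (2) gives

$$V^2\le K\frac{(2X+\frac52)^2}{X+\frac12}\le4K(X+4).\qquad\square$$

By Lemma 1, the sharper bound also applies to the ridesharing gain $V-V_0$ in an uncongested market. The next example shows that it is exact to within one ride.

**Proposition 2.** *Fix integers $1\le E_0<K$ and a number $\alpha\in(0,\frac12]$. There is a one-slot market with identical commuters, satisfying all assumptions of Proposition 1, in which*

$$V=E_0(K/E_0)^\alpha,\qquad V^{\rm cap}=E_0-1,\qquad W_E<-(1-2\alpha)V_E\ \text{ for all }E\ge E_0.$$

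*For $\alpha=\frac12$, this gives $V^{\rm cap}=V^2/K-1$. A fee of $\frac12$ per vehicle is efficient and balances the budget every day.*

**Proof.** Every request is $(0,0,1,0,1)$, so a shared vehicle is worth 1 and a solo vehicle is worth 0. Let $C=2K$ and $I=2N$, where $N\le K$ is random.

If $N>E$, nobody is pivotal and the profit is $E$. If $N\le E$, removing any commuter destroys a ride, so every bonus is 1 and the profit is $-N$. Therefore

$$V_E=\mathbb E\min\{N,E\},\qquad W_E=2E\Pr(N>E)-V_E.$$

Let $f(x)=\min\{x,E_0(x/E_0)^\alpha\}$. Since $f$ is increasing and concave with $f(1)=1$, we may set $\Pr(N\ge E)=f(E)-f(E-1)$ for $1\le E\le K$. Then $V_E=f(E)$ for $E\le K$.

For $E<E_0$ we get $W_E=E$. For $E_0\le E<K$, strict concavity gives $\Pr(N>E)<\alpha f(E)/E$, and hence the stated deficit. For $E\ge K$ we get $W_E=-V$.

With $c(A)=|A|/2$, all $N$ rides take place and every bonus is $\frac12$, so the profit is zero. □

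Large revenue in the permit-only auction need not help. Take $E_0\ge2$, change the requests to $(z,0,z+1,0,1)$ with $z>0$, and set $C=2K-1$. Without sharing, permits sell at price $z$ on peak days, so $W_0$ can be made arbitrarily large. The first shared ride removes the scarcity. For every $E\ge1$, both $W_E$ and the absolute loss $V-V_E$ are as before.

The same commuters show that profit need not be concave in the cap, or even single-peaked.

**Proposition 3.** *For every $D\subseteq\{1,\ldots,K\}$, there is a one-slot market with identical commuters in which $W_E<W_{E-1}$ for $E\in D$, and $W_E>W_{E-1}$ for all other $E\in\{1,\ldots,K\}$.*

**Proof.** Use the requests of Proposition 2 with $C=\infty$. Let $N\le K$ satisfy $\Pr(N\ge E)=3^{1-E}$ for $1\le E\le K$. Set $I=2N$ if $N\in D$ and $I=2N+1$ otherwise. Nobody is pivotal when $I$ is odd, so

$$W_E-W_{E-1}=\Pr(N\ge E)-2E\Pr(N=E)\,\mathbf 1\{E\in D\}.$$

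The claim follows from $\Pr(N=E)\ge\frac23\Pr(N\ge E)$. □

## 5. The Limit of Adjusted VCG Policies

The example in Proposition 2 relies on fluctuating, even-numbered demand, and a fee repairs it. We now construct markets with fixed demand that no adjusted VCG policy can repair.

For $\gamma\in(0,1]$, let $\mathcal M(\gamma)$ be the set of markets in which $V>0$, vehicle values are at most 1, and $V\ge\gamma\,\mathbb E|A^*|$. Here $A^*$ is an efficient allocation with the fewest vehicles. For $\beta\in(0,2)$, put

$$m_\beta(y)=\int_0^1\min\{1,yt^{-\beta}\}\,dt.$$

This is an increasing bijection of $[0,1]$. Write $y_\beta$ for its inverse, and define

$$r(\gamma)=\inf_{0<\beta<2}\ \frac{2\,y_\beta(\gamma)}{(2-\beta)\,\gamma}.\tag{3}$$

Since $y_\beta(\gamma)\le\gamma$, we have $r(\gamma)\le1$. Throughout this section, $\beta$ is paired with the multiplier $a=\beta/(2-\beta)$, so that

$$1+a=\frac2{2-\beta},\qquad 1-a=(1+a)(1-\beta).$$

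### 5.1. The Lower Bound

Suppose a ride of value $g$ takes place when $g\ge\theta$ and each occupant receives the bonus $g-\theta$. Its welfare plus $a$ times its profit is $(1-a)g+2a\theta$. We first choose a distribution for which no threshold does well by this measure.

**Lemma 3.** *Let $y=y_\beta(\gamma)$, and let $g\in(0,1]$ satisfy $\Pr(g\ge t)=\min\{1,yt^{-\beta}\}$ for $0<t\le1$. Then $\mathbb Eg=\gamma$, and for every $\theta\ge0$,*

$$\mathbb E\big[((1-a)g+2a\theta)\mathbf 1\{g\ge\theta\}\big]\le(1+a)y.$$

**Proof.** The mean is $m_\beta(y)=\gamma$. For $y^{1/\beta}\le\theta\le1$, the expectation equals

$$(1+a)\Big[y\theta^{1-\beta}+(1-\beta)\int_\theta^1yt^{-\beta}dt\Big]=(1+a)y.$$

For $\theta\le y^{1/\beta}$ it equals $(1-a)\gamma+2a\theta$, which increases with $\theta$. For $\theta>1$ it is zero. □

A general penalty can do more than set thresholds. It could subsidize an unsuitable substitute driver just enough to lower the real driver's bonus, without ever selecting the substitute. Our construction defeats this by making the cost of unsuitable assignments unpredictable.

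**Proposition 4.** *For every $\gamma\in(0,1]$ and $\varepsilon>0$, there is a market in $\mathcal M(\gamma)$ with a fixed number of i.i.d. commuters and $V\ge1/\varepsilon$ such that:*

i. *Every break-even adjusted VCG policy has expected welfare at most $(r(\gamma)+\varepsilon)V$.*

ii. *A flat fare paid by riders to drivers achieves at least $V-\frac16$. Every commuter type in the market has a dominant strategy and nonnegative utility under this fare.*

**Proof.** Fix $\beta$ whose ratio in (3) is at most $r(\gamma)+\varepsilon/2$, and let $y=y_\beta(\gamma)$.

*Step 1: The market.* For a large integer $j$, take $I=C=j^2$ and $M=j^3$. Let $\mathcal A$ be the finite set of allocations, and put $B=2I|\mathcal A|$. Each commuter independently draws a uniform slot $t_i$, a number $B_i$ uniform on $[B,2B]$, and a value $g_i$ as in Lemma 3. A fair coin then makes her either

- a *supplier*, with request $(0,0,0,B_i,t_i)$, or
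- a *seeker*, with request $(0,B_i,g_i,B_i,t_i)$.

A vehicle has positive value only if a supplier drives a seeker in their common preferred slot. Its value is then the seeker's $g_i$. An efficient allocation serves the highest-valued seekers in each slot, as far as suppliers allow. Their average value is at least $\gamma$ in expectation, so the market belongs to $\mathcal M(\gamma)$.

A *couple* is a supplier and a seeker who are the only two commuters preferring some slot. Let $P$ count the couples, and let $Y$ count the triples of commuters with a common preferred slot. Then

$$\mathbb EP=\binom I2\frac1{2M}\Big(1-\frac1M\Big)^{I-2}\sim\frac j4,\qquad \mathbb EY=\binom I3\frac1{M^2}\le\frac16.$$

Any allocation has at most $Y$ positive-value vehicles other than couples. Hence

$$\gamma\,\mathbb EP\le V\le\gamma\,\mathbb EP+\tfrac16.\tag{4}$$

*Step 2: Thresholds.* Fix a penalty $c$. Call an allocation *regular* if everyone served travels in her preferred slot and no seeker is a ridesharing driver. Let $\Phi^\circ$ be the maximum of $v-c$ over regular allocations. It does not depend on the $B_i$.

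Consider a couple with value $g$. Let $g+\Phi^{\rm in}$ be the maximum over regular allocations in which the couple shares a vehicle. Let $\Phi^{\rm out}$ be the maximum over the other regular allocations. Neither $\Phi^{\rm in}$ nor $\Phi^{\rm out}$ depends on $g$. Put $\theta=\max\{0,\Phi^{\rm out}-\Phi^{\rm in}\}$ and

$$\Lambda=\sum_{\text{couples with }g\ge\theta}\big((1-a)g+2a\theta\big)+(1+a)Y.$$

Then $\Lambda\ge-aI$. Applying Lemma 3 to each couple, conditional on everything except its value, gives

$$\mathbb E\Lambda\le(1+a)\big(y\,\mathbb EP+\tfrac16\big).\tag{5}$$

*Step 3: Irregular allocations.* In the objective value of an irregular allocation, some $B_i$ has a coefficient of at most $-1$. Conditional on all other variables, this objective value lies in $[\Phi^\circ-1,\Phi^\circ]$ with probability at most $1/B$. Let $\mathcal B$ be the event that this happens for some irregular allocation. By a union bound, $\Pr(\mathcal B)\le1/(2I)$.

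*Step 4: Welfare and profit.* Let $A$ be the selected allocation, and put

$$Q=v(A)+a\hat W=(1+a)v(A)-a\sum_i\rho_i.$$

If $\mathcal B$ occurs, then $Q\le(1+a)I\le\Lambda+(1+2a)I$. If $A$ is irregular, then $v(A)\le I-B\le-I$, so $Q\le\Lambda$.

In the remaining case, $A$ is regular and every irregular allocation has objective value below $\Phi^\circ-1$. A couple that shares has $g\ge\theta$. For each of its members, $\hat\Phi_{-i}\le\max\{\Phi^{\rm out},\Phi^\circ-1\}$, and so

$$\rho_i\ge\min\{g+\Phi^{\rm in}-\Phi^{\rm out},\,1\}\ge g-\theta.$$

This couple contributes at most $(1-a)g+2a\theta$ to $Q$. A couple that does not share has $g\le\theta$. It contributes at most zero to $Q$ and at least zero to $\Lambda$. All other commuters contribute at most $(1+a)Y$ to $Q$. Thus $Q\le\Lambda$ in this case too.

Combining the three cases with (5) gives $\mathbb EQ\le(1+a)(y\,\mathbb EP+2)$. This holds for every $c$, and therefore for every random $c$. If the policy breaks even, its expected welfare is at most $\mathbb EQ$. By (4), its share of $V$ is at most

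$$\frac{2y}{(2-\beta)\gamma}+\frac{2(1+a)}{\gamma\,\mathbb EP}.$$

Taking $j$ large proves (i) and gives $V\ge1/\varepsilon$.

*Step 5: The flat fare.* Post a fare strictly between 0 and $y^{1/\beta}$. Each commuter may sign up to drive or to ride in one slot. Sign-ups are paired in index order, and unpaired commuters are rejected at no charge. Each type has exactly one option with positive utility, so choosing it is dominant. Every couple then travels, and (4) proves (ii). □

### 5.2. A Matching Guarantee

A *permit reserve price* $\kappa$ is the penalty $c(A)=\kappa|A|$. Randomizing this one number is enough to reach the limit above.

**Proposition 5.** *For every market in $\mathcal M(\gamma)$ and every $\varepsilon>0$, some lottery over at most two permit reserve prices breaks even and has expected welfare at least $(r(\gamma)-\varepsilon)V$.*

**Proof.** For $\kappa\in[0,1]$, let $\Phi(\kappa)$ be the expected optimal objective and $k(\kappa)$ the expected number of selected vehicles. The function $\Phi$ is convex and Lipschitz, with $\Phi(0)=V$, $\Phi(1)=0$, and $\Phi'=-k$ almost everywhere.

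Expected welfare is $\Phi+\kappa k$. Each bonus is at most the value of the commuter's vehicle less $\kappa$, so expected bonuses total at most $2\Phi$. Expected profit is therefore at least $\kappa k-\Phi$, which equals $-(\kappa\Phi)'$ almost everywhere. The function $\kappa\Phi(\kappa)$ is positive somewhere and zero at 1. Hence some reserve price has strictly positive profit.

Let $X>0$ be the supremum of welfare over finite break-even lotteries. The profit–welfare pairs of finite lotteries form a convex set containing a point with positive profit. Lagrange duality thus gives $a\ge0$ such that

$$\Phi+\kappa k+a(\kappa k-\Phi)\le X\qquad\text{for all }\kappa.$$

If $a=0$, taking $\kappa=0$ gives $X\ge V$. Otherwise put $\beta=2a/(1+a)$ and $z=X/(1+a)$. The inequality becomes $\kappa k+(1-\beta)\Phi\le z$, so $(\kappa^{\beta-1}\Phi)'\ge-z\kappa^{\beta-2}$ almost everywhere. Integrating from $\kappa>0$ to 1 gives

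$$\Phi(\kappa)\le z\kappa^{1-\beta}\int_\kappa^1t^{\beta-2}dt=z\int_\kappa^1t^{-\beta}dt.$$

Put $\bar k=V/\gamma$, so that $\bar k\ge\mathbb E|A^*|$ and $z\le\bar k$. Evaluating the objective at $A^*$ shows that $V\le\kappa\bar k+\Phi(\kappa)$. At $\kappa=(z/\bar k)^{1/\beta}$, these bounds give $V\le\bar k\,m_\beta(z/\bar k)$. Therefore $z\ge\bar k\,y_\beta(\gamma)$, and

$$X=\frac{2z}{2-\beta}\ge r(\gamma)V.$$

Finally, optimizing a lottery on a given finite support is a linear program with two constraints besides nonnegativity. Two reserve prices therefore suffice. □

Propositions 4 and 5 show that $r(\gamma)$ is the exact worst-case share over $\mathcal M(\gamma)$. It tends to zero as trip values become more dispersed.

**Proposition 6.** *As $\gamma\to0$, we have $r(\gamma)=(1+o(1))\frac e2\gamma\ln(1/\gamma)$.*

**Proof.** See Appendix A. □

## 6. Thick Markets

Most commuters in Proposition 4 have no suitable partner. We now turn to many commuters using few slots. A *Poisson market* has a Poisson number of commuters with mean $n$, i.i.d. requests, and all valuations at most 1.

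**Proposition 7.** *There is an absolute constant $n_0$ such that, for all $M\ge2$ and $n\ge\max\{n_0,64M\}$, some Poisson market with $C=\infty$ satisfies*

$$V-V^{\rm cap}\ge\frac{\sqrt{(M-1)n}}{720}.$$

*In this market, slot-specific fees are efficient and never run a deficit.*

**Proof.** See Appendix B. □

The deficit in this example comes from slots with valuable rides. A global cap reaches those slots only after it has removed the low-value rides elsewhere. For fixed $M$, the resulting order of loss is the worst possible, up to a logarithm when capacity is finite.

**Proposition 8.** *In every Poisson market with $n\ge2$, we have $V-V^{\rm cap}=O(M\sqrt n\log n)$. If $C=\infty$, then $V-V^{\rm cap}=O(M^{3/2}\sqrt n)$. The implied constants are absolute.*

**Proof.** See Appendix C. □

Thus the small relative loss anticipated by Li, Nie, and Liu (2022) is guaranteed in Poisson markets when $M$ is fixed and $V$ grows linearly in $n$. The absolute loss can still be unbounded with two slots, whereas McAfee's rule for a single good loses at most one trade.

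## 7. Illustrative Example

Table 1 evaluates Proposition 2 with $E_0=10$, $K=1{,}250$, and $\alpha=1/3$. On average, 100 commuters arrive and could form 50 shared rides. The best cap allows nine. Every larger cap runs a deficit exceeding one third of the welfare it produces.

**Table 1.** Expected Welfare and Profit

| Policy | $E=9$ | $E=10$ | $E=80$ | $E=640$ | No cap | Fee of $1/2$ |
|---|---|---|---|---|---|---|
| Welfare | 9 | 10 | 20 | 40 | 50 | 50 |
| Profit | 9 | −3.54 | −6.72 | −13.35 | −50 | 0 |

## 8. Conclusions

Capping shared rides has a small relative cost in thick Poisson markets with few slots and valuations bounded above. Outside that setting it can remove almost all the value of ridesharing. For vehicle values at most 1 and efficient vehicles averaging at least $\gamma$, no adjusted VCG policy guarantees a share above $r(\gamma)$. A random permit reserve price approaches this share, so more elaborate penalties add nothing in the worst case.

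Three questions remain open. The first is the exact constant in Proposition 1 when solo trips compete for scarce permits. The second is the dependence on $M$ in Proposition 8, and whether its logarithm is needed. The third is how much is gained by weighting commuters unequally, which Definition 1 does not allow.

## Endnote

[1] Li, Nie, and Liu (2022) also define the pivot terms through maximum welfare, but compute them with a linear relaxation that they state is exact. We do not use that statement. Three of the commuters in Proposition 2 have integer optimum 1 and relaxed optimum $3/2$.

## Appendix A. Proof of Proposition 6

Let $\ell=\ln(1/\gamma)$, and let $R(\beta)$ be the ratio in (3). For $\beta\in[\frac32,2)$, put $x=y_\beta(\gamma)^{1/\beta}\le\gamma$. Direct integration gives $\gamma=x(\beta-x^{\beta-1})/(\beta-1)$, and $x^{\beta-1}\le\sqrt\gamma$. With $\delta=2-\beta$, it follows uniformly on this range that

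$$R(\beta)=(1+o(1))\,2\gamma\Big(\frac{\beta-1}\beta\Big)^\beta\frac{e^{\delta\ell}}\delta.$$

The last factor is at least $e\ell$, with equality at $\delta=1/\ell$. For $\delta\le\ell^{-1/2}$, the factor $((\beta-1)/\beta)^\beta$ tends to $\frac14$. For larger $\delta$, that factor stays bounded away from zero, and the last factor exceeds $e^{\sqrt\ell}$, which dominates $\ell$.

Finally, $y_\beta(\gamma)$ is nonincreasing in $\beta$. For $\beta<\frac32$, we therefore have $R(\beta)\ge y_{3/2}(\gamma)/\gamma=\Omega(\sqrt\gamma)$, which dominates $\gamma\ell$. □

## Appendix B. Proof of Proposition 7

Put $\nu=n/(4(M-1))\ge16$ and $\delta=\frac1{72}\sqrt{(M-1)/n}$. In slot $m$, suppliers request $(0,0,0,2,m)$ and seekers request $(0,2,g_m,2,m)$. Here $g_m=1$ for $m<M$, and $g_M=\delta$. Their respective counts $D_m$ and $R_m$ are independent Poisson variables, with mean $\nu$ for $m<M$ and mean $n/4$ for $m=M$.

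Only a supplier driving a seeker in their common preferred slot has positive value. Define

$$H=\sum_{m<M}\min\{D_m,R_m\},\qquad H'=\sum_{m<M}D_m\mathbf 1\{D_m=R_m\},\qquad J=\min\{D_M,R_M\}.$$

*Small caps lose welfare.* We have $\mathbb EJ\ge n/4-\sqrt{n/8}$. If $E\le\mathbb EH+n/8$, then for large $n$,

$$V-V_E\ge\delta\,\mathbb E(H+J-E)\ge\delta n/10.$$

This is the claimed loss.

*Large caps run deficits.* Let $E>\mathbb EH+n/8$. On a day with $H\le E$, consider any commuter on a weakly shorter side of a slot $m<M$. Removing her destroys a ride worth 1 and admits at most one ride worth $\delta$. There are $H+H'$ such commuters, so

$$\hat W_E\le H+\delta J-(1-\delta)(H+H')\le-H'+\delta I.$$

On other days, $\hat W_E\le I/2\le-H'+I$.

The Efron–Stein inequality gives $\operatorname{Var}H\le n/2$, so $\Pr(H>E)\le32/n$. Also,

$$\mathbb E[I\,\mathbf 1\{I>2n\}]\le2\,\mathbb E(I-n)^2/n=2.\tag{6}$$

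Hence $\mathbb E[I\,\mathbf 1\{H>E\}]\le66$, and $W_E\le-\mathbb EH'+\delta n+66$.

For $m<M$, the count $D_m$ lies within $2\sqrt\nu$ of $\nu$ with probability at least $\frac34$. This interval contains at most $5\sqrt\nu$ integers, all at least $\nu/2$. By Cauchy–Schwarz,

$$\mathbb EH'\ge(M-1)\frac\nu2\cdot\frac{(3/4)^2}{5\sqrt\nu}\ge\frac{\sqrt{(M-1)n}}{36}=2\delta n.$$

Thus $W_E\le66-\delta n<0$ once $n$ exceeds an absolute constant.

*Fees.* A fee of $g_m/2$ per vehicle in slot $m$ selects an efficient allocation. Each bonus is at most half the value of the commuter's vehicle, so the profit is nonnegative. □

## Appendix C. Proof of Proposition 8

Consider the linear program that assigns each commuter fractionally to the $3M$ role–slot options or to rejection. It has $2M+1$ further constraints. In each slot, riders equal ridesharing drivers and drivers total at most $C$. Across all slots, riders total at most $E$. Let $\hat L_E$ be its optimal value.

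A basic optimal solution has at most $I+2M+1$ positive variables, so at most $2M+1$ commuters are split between options. Reject them, and then reject at most $2M+1$ more to restore balance in every slot. Each rejection costs at most 1, so

$$0\le\hat L_E-\hat V_E\le4M+2.\tag{7}$$

**Lemma 4.** *In a Poisson market with $n\ge1$, we have $W_E\ge E(L_{E+1}-L_E)-O(M\sqrt n)$.*

**Proof.** Let $z$ be the day's requests, and let $z^+$ add one independent request. For a symmetric function $F$, the identity $j\Pr(I=j)=n\Pr(I=j-1)$ gives

$$\mathbb E\sum_i[F(z)-F(z_{-i})]=n\,\mathbb E[F(z^+)-F(z)]=\mathbb E[(I-n)F(z)].\tag{8}$$

For $F=\hat V_E$, this is the expected total bonus. For $F=\hat L_E-\hat V_E$, it has absolute value at most $(4M+2)\sqrt n$, by (7). It remains to bound (8) for $F=\hat L_E$.

An optimal dual solution gives option prices $\pi\in\mathbb R^{3M}$ and a multiplier $\kappa\ge0$ on the cap. For a valuation vector $w$, put $u_\pi(w)=\max\{0,\max_o(w_o-\pi_o)\}$. The capacity multipliers are nonnegative, so strong and weak duality give

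$$\sum_iu_\pi(w_i)\le\hat L_E-E\kappa\le\hat L_E-E(\hat L_{E+1}-\hat L_E).\tag{9}$$

By weak duality, adding a commuter with vector $w$ raises $\hat L_E$ by at most $u_\pi(w)$. The increase is also at most 2, because she can be removed together with at most one unit of partners. It is therefore at most $f_\pi(w)=\min\{2,u_\pi(w)\}$.

Write $f_\pi=\int_0^2\mathbf 1\{u_\pi>t\}\,dt$. Each set $\{u_\pi>t\}$ is the complement of a lower orthant in $\mathbb R^{3M}$, and these sets have Vapnik–Chervonenkis dimension at most $3M$. For $j$ i.i.d. points and a class of dimension $d$, the expected maximum deviation of a set's count from its mean is $O(\sqrt{dj})$ (Vershynin 2018, Theorem 8.3.23). Conditioning on $I$ and using $\mathbb E|I-n|\le\sqrt n$, we obtain

$$\mathbb E\sup_\pi\Big|n\,\mathbb E_wf_\pi(w)-\sum_if_\pi(w_i)\Big|=O(\sqrt{Mn}).$$

Together with (8) and (9), this bounds the expected total bonus by $L_E-E(L_{E+1}-L_E)+O(M\sqrt n)$. Subtracting from $V_E$ and using (7) proves the lemma. □

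*Arbitrary capacity.* Let $E^*$ be the largest break-even cap not exceeding $\lceil n\rceil$. By (6), $V-V_{\lceil n\rceil}\le2$. Also $V_{E^*+1}-V_{E^*}\le2$. Using (7),

$$V-V_{E^*}\le4M+6+\sum_{E^*<E<\lceil n\rceil}(L_{E+1}-L_E).\tag{10}$$

Every cap in the sum runs a deficit, so Lemma 4 bounds its term by $O(M\sqrt n/E)$. This proves the first claim.

*Unlimited capacity.* By Lemma 1, we may assume that solo trips have no positive value and ignore them. Fix $1\le E<\lceil n\rceil$, and put $\nu=4E+6+48\ln n$. We show that the error in Lemma 4 can be replaced by $O(M\sqrt{M\nu})$. This is immediate if $\nu\ge n$, so assume $\nu<n$.

For each of the $2M$ sharing options $o$, rank the population by its valuation of $o$, breaking ties with independent uniform labels. Let $T_o$ be the top fraction $\nu/n$, and let $T$ be the union of these sets. By the Poisson Chernoff bound, every $T_o$ contains at least $\nu/2\ge2E+3$ commuters, except with probability at most $2Me^{-\nu/8}\le2Mn^{-6}$.

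On this event, deleting the commuters outside $T$ changes none of $\hat V_E$, $\hat L_E$, and $\hat L_{E+1}$. Nor does it change the optimum under cap $E$ with any one commuter removed. Indeed, sharing uses at most $2E+2$ units of commuters, or $2E$ under cap $E$. Any assignment of an outsider to option $o$ can therefore be shifted, without loss, to members of $T_o$ who are not fully used. It follows that $\hat W_E$ is unchanged as well.

All these quantities have absolute value at most $2I$. By Cauchy–Schwarz, the exceptional event changes their expectations by $O(\sqrt M/n^2)$, which remains negligible after multiplication by $E$. The commuters in $T$ form a Poisson market with mean between $\nu$ and $2M\nu$. Applying Lemma 4 to that market gives the improved error.

Each term in (10) is therefore $O(M^{3/2}\sqrt{E+\ln n}/E)$, and the sum is $O(M^{3/2}\sqrt n)$. □
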